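# Sinkhorn EM at low noise: an Expectation-Maximization algorithm that does not freeze

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a model $Y=G_\theta(X)+\sigma\xi$ whose signal has a density, the EM algorithm freezes: its contraction factor tends to one as $\sigma\to0$. We ask whether this also happens to Sinkhorn EM (sEM), whose E-step enforces the known law of $X$ by entropic optimal transport. It does not. For every prior, the local rate of sEM improves monotonically as the noise decreases, and its limit is the divergence-free fraction of the velocity field $\partial_\theta G_\theta$. If the Fisher information is nonsingular, and $G_{\theta^*}$ is injective or its output has a density, then sEM converges linearly with a basin and a contraction factor that are uniform in $\sigma$. We also count inner iterations. Cold-started Sinkhorn iterations never beat EM locally, whereas damped warm starts reduce the cost from order $\sigma^{-2}$ to order $\sigma^{-1}$. As applications, we obtain a dimension-free rate for noisy independent component analysis and identify the rate of planar shape registration with a torsion constant.

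**Keywords:** EM algorithm, entropic optimal transport, low noise, Helmholtz decomposition.

## 1 Introduction

Cleaner data can make the EM algorithm slower. When a continuous latent variable is observed with little noise, the E-step finds latent values that explain the data almost perfectly, even at a wrong parameter. The M-step then has almost nothing to correct. In noisy linear models the updates are of order $\sigma^2$, a phenomenon known as *freezing* (Bermond and Cardoso, 1999; Petersen et al., 2005).

Mena, Nejatbakhsh, Varol and Niles-Weed (2020) studied Sinkhorn EM, in which the imputed latent variables must follow their known prior. They showed that its loss has more curvature than the negative log-likelihood, and they proved linear convergence for a mixture of two Gaussians. Their definition allows any prior, but their convergence analysis concerns finite mixtures, for which low noise is the easy regime. We ask what happens for general priors: **does Sinkhorn EM freeze, and if not, what determines its speed?**

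**Our contributions**

- We show that the rescaled excess loss increases to half the squared Wasserstein distance as $\sigma$ decreases, and we compute its curvature for an arbitrary prior (Section 2).
- We prove local linear convergence uniformly in $\sigma$, with population or empirical data and without smoothness of the prior. We also determine when our one structural assumption can be dropped, apart from a boundary case (Section 3).
- We compare cold and warm starts of the inner Sinkhorn loop (Section 4).
- We compute rates for registration and independent component analysis (Section 5).

All proofs are in the appendices.

### 1.1 Related work

The local rate of EM is the fraction of missing information (Dempster et al., 1977). Remedies for slow convergence include parameter expansion (Liu et al., 1998) and over-relaxation (Salakhutdinov and Roweis, 2003). These require a model-specific expansion or a step-size rule.

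The closest results on sEM concern finite mixtures. Mena (2026) computes the curvature and excludes certain spurious stationary points. Gonzalez and Mena (2026) prove a contraction bound and a near-parametric statistical error for two Gaussians, under a sample-size condition that is exponential in the squared signal-to-noise ratio. Our statistical error decays more slowly with the sample size, but it holds for general models and uniformly in the noise.

We also add to the perturbation theory of entropic optimal transport (OT). The Lipschitz bounds of Carlier et al. (2024) and Divol et al. (2025) deteriorate as the regularization vanishes, unless further regularity is assumed. Brenier (1991) observed that polar factorization formally linearizes to the Helmholtz decomposition. Our main theorem rests on an entropic version of this linearization that is uniform in the regularization.

The limiting curvature is the Wasserstein information matrix (Li and Zhao, 2023). Lavenant et al. (2024) study the related Hessian of the Sinkhorn divergence. Projections onto sums $a(X)+b(Y)$ are standard when marginals are fixed (Bickel et al., 1991; Harchaoui et al., 2020). The passage from second-order expansions of convex functions to their subgradients is also classical (Rockafellar, 1990).

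### 1.2 Entropic optimal transport and Sinkhorn EM

Let $X$ have a known law $P_0$ on a standard Borel space, and let $\xi\sim N(0,I_d)$ be independent of $X$. We consider the model
$$Y=G_\theta(X)+\sigma\xi,\qquad \theta\in\Theta\subset\mathbb R^p,\qquad G_\theta\in\mathcal H:=L^2(P_0;\mathbb R^d),$$
with $\sigma>0$ known. We write $\|\cdot\|$ for $L^2$ norms. Let $Z=G_{\theta^*}(X)$ be the true signal, viewed also as an element of $\mathcal H$, and let $\mu$ be its law. The data have law $\nu_\sigma=\mu*\gamma_\sigma$, where $\gamma_\sigma=N(0,\sigma^2I)$.

For a law $\nu$ with finite second moment, define
$$\Phi_{\sigma,\nu}(G)=\max_{\pi\in\Pi(P_0,\nu)}\Big\{\mathbb E_\pi[G(X)\cdot Y]-\sigma^2H(\pi|P_0\otimes\nu)\Big\},\tag{1}$$
where $\Pi$ denotes couplings and $H$ relative entropy. The maximizer exists and is unique (Csiszár, 1975). Up to an additive constant, the entropic OT loss $L$ satisfies $\sigma^2L(\theta)=\frac12\|G_\theta\|^2-\Phi_{\sigma,\nu}(G_\theta)$. One iteration of sEM reads as follows.

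- **E-step:** compute $T_{\sigma,\nu}(G_\theta)=\mathbb E_\pi[Y|X]$, where $\pi$ solves (1) at $G_\theta$.
- **M-step:** let $M_{\sigma,\nu}(\theta)$ be any minimizer of $\theta'\mapsto\|G_{\theta'}-T_{\sigma,\nu}(G_\theta)\|$.

We drop the subscript $\nu$ when $\nu=\nu_\sigma$. The following assumption is in force throughout.

**(A)** The M-step has a minimizer. The map $\theta\mapsto G_\theta\in\mathcal H$ is differentiable at the interior point $\theta^*$, with injective derivative $D$. Moreover, $\|G_\theta-Z\|\to0$ implies $\theta\to\theta^*$.

After a linear change of parameters, we may assume that $\|Dh\|=|h|$ for all $h\in\mathbb R^p$.

Let $\mathcal T$ be the real span of the functions $\cos(k\cdot z)$ and $\sin(k\cdot z)$, $k\in\mathbb R^d$. Let $\mathsf P$ be the orthogonal projection of $\mathcal H$ onto the closure of $\{\nabla f(Z):f\in\mathcal T\}$. By the Fourier transform, $\mathsf Pv=0$ exactly when $\operatorname{div}(\mathbb E[v|Z=\cdot]\,\mu)=0$. Thus $\mathsf Pv$ is the gradient part of $v$, and $v-\mathsf Pv$ is its divergence-free part.

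We invoke two further assumptions where needed.

**(B)** Either $G_{\theta^*}$ is injective, or $\mu$ has a Lebesgue density.

**(C)** $\mathsf PDh\ne0$ for every $h\neq0$.

We show below that (C) is equivalent to nonsingularity of the Fisher information.

## 2 The entropic-OT loss as a function of the noise level

For $G\in\mathcal H$, let $\mu_G$ be the law of $G(X)$, and define
$$\mathcal E_\sigma(G)=\tfrac12\|G\|^2-\Phi_\sigma(G)-\tfrac12\|Z\|^2+\Phi_\sigma(Z).$$
Then $\mathcal E_\sigma(G_\theta)=\sigma^2(L(\theta)-L(\theta^*))$. The factor $\sigma^2$ is the relevant scaling, since it is the implicit step size of both EM and sEM.

**Proposition 1.** *The function $\sigma\mapsto\mathcal E_\sigma(G)$ is nonincreasing, and*
$$\tfrac12W_2^2(\mu_G*\gamma_\sigma,\mu*\gamma_\sigma)\le\mathcal E_\sigma(G)\le\tfrac12W_2^2(\mu_G,\mu).$$
*In particular, it increases to $\mathcal E_0(G):=\frac12W_2^2(\mu_G,\mu)$ as $\sigma\downarrow0$.*

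We next compute the curvature. For $\sigma\ge0$ and $v\in\mathcal H$, put
$$N_\sigma(f)=\sum_{k\ge1}\frac{\sigma^{2k-2}}{k!}\,\mathbb E|\nabla^kf(Z)|^2,\qquad \Gamma_\sigma(v)=\sup_{f\in\mathcal T}\big\{2\langle v,\nabla f(Z)\rangle-N_\sigma(f)\big\}.\tag{2}$$
Here $|\cdot|$ is the Euclidean norm of a tensor, and $N_0(f)=\|\nabla f(Z)\|^2$.

**Proposition 2.** *Each $\Gamma_\sigma$ is a bounded quadratic form. The function $\sigma\mapsto\Gamma_\sigma(v)$ is continuous and nonincreasing on $[0,\infty)$, and $\Gamma_0(v)=\|\mathsf Pv\|^2$. For positive sequences $t_n\to0$ and $\sigma_n\to\sigma$,*
$$t_n^{-2}\,\mathcal E_{\sigma_n}(Z+t_nv)\to\tfrac12\Gamma_\sigma(v),\tag{3}$$
*provided that $\sigma>0$ or that (B) holds.*

No relation between $t_n$ and $\sigma_n$ is required. The expansion therefore remains valid for perturbations much larger than the noise, which is what will give a common basin of attraction.

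Define the symmetric *rate matrix* $R_\sigma$ by
$$h^\top R_\sigma h=|h|^2-\Gamma_\sigma(Dh),$$
and let $\rho_\sigma$ be its largest eigenvalue. By Proposition 2,
$$\rho_\sigma\ \downarrow\ \rho_0=\max_{|h|=1}\|Dh-\mathsf PDh\|^2\qquad\text{as }\sigma\downarrow0.\tag{4}$$
The classical rate matrix of EM is $R^{\rm EM}_\sigma=I-\sigma^2\mathcal I_\sigma$, where the Fisher information is given by $\sigma^2h^\top\mathcal I_\sigma h=\|\mathbb E[Dh\cdot\xi\,|\,Y]\|^2$.

**Proposition 3.** *For $\sigma>0$,*
$$h^\top(I-R_\sigma^{\rm EM})h=\sup_{f\in\mathcal T}\big\{2\langle Dh,\nabla f(Z)\rangle-N_\sigma(f)-\sigma^{-2}\operatorname{Var}f(Z)\big\}.\tag{5}$$
*The conditions (C), $\rho_\sigma<1$ and $\mathcal I_\sigma\succ0$ are equivalent. If $\mu$ has a density, then $R^{\rm EM}_\sigma\to I$ as $\sigma\to0$.*

The last term in (5) causes freezing, and the marginal constraint of sEM removes exactly this term. If the noiseless Fisher information $\sup_f\{2\langle Dh,\nabla f(Z)\rangle-\operatorname{Var}f(Z)\}$ is finite for all $h$, then (5) gives $I-R_\sigma^{\rm EM}=O(\sigma^2)$.

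## 3 Convergence analysis uniformly in the noise

A bound on the Jacobian is not enough, because the region where it describes the algorithm could shrink with $\sigma$. Our main result excludes this.

**Theorem 1.** *Assume (B), and fix $\bar\sigma,\varepsilon>0$. There are $r,C>0$ with the following property. Let $0<\sigma\le\bar\sigma$, let $\nu$ be any law with finite second moment, and put $\delta=W_2(\nu,\nu_\sigma)$. If $|\theta-\theta^*|\le r$ and $C\sqrt\delta\le r$, then*
$$\big|M_{\sigma,\nu}(\theta)-\theta^*-R_\sigma(\theta-\theta^*)\big|\le\varepsilon|\theta-\theta^*|+C\sqrt\delta.\tag{6}$$
*Suppose also that (C) holds, and take $\varepsilon$ so small that $\bar\rho:=\rho_{\bar\sigma}+\varepsilon<1$. If $|\theta^0-\theta^*|\le r$ and $C\sqrt\delta\le(1-\bar\rho)r$, then the iterates of sEM satisfy*
$$|\theta^t-\theta^*|\le(\rho_\sigma+\varepsilon)^t\,|\theta^0-\theta^*|+\frac{C\sqrt\delta}{1-\bar\rho}.\tag{7}$$

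Thus population sEM reaches accuracy $\eta$ in $O(\log(1/\eta))$ iterations, however small the noise.

The theorem also applies when $\nu$ is the empirical law of $n$ observations. Then $\delta$ is at most $\sqrt{1+\bar\sigma^2}$ times the $W_2$ distance between the empirical and true laws of $(Z,\xi)$. Hence $\delta\to0$ almost surely, uniformly in $\sigma\le\bar\sigma$.

The radius $r$ comes from a compactness argument. It can be made explicit when the Helmholtz decomposition is regular.

**Proposition 4.** *Let $G_\theta=Z+D(\theta-\theta^*)$ on $\Theta=\mathbb R^p$. Suppose that $\mathsf PDh=\nabla f_h(Z)$ and $Dh-\mathsf PDh=w_h(Z)$, where $\nabla f_h$ and $w_h$ are $\Lambda|h|$-Lipschitz on $\mathbb R^d$. If $\Lambda|h|\le1$, then*
$$|M_\sigma(\theta^*+h)-\theta^*-R_0h|\le|h|\sqrt{\Lambda\big(5|h|+4\sigma\sqrt d\big)}.$$

The role of (B) depends on which side of $1/2$ the limiting rate lies.

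**Theorem 2.**

*(a) Suppose that $\rho_0<1/2$, without assuming (B). For every $\bar\sigma$ and every $\rho>\max\{2\rho_0,\rho_{\bar\sigma}\}$, there is a ball around $\theta^*$ on which $|M_\sigma(\theta)-\theta^*|\le\rho|\theta-\theta^*|$ for all $\sigma\le\bar\sigma$.*

*(b) For every value $\rho_0\in(1/2,1)$, there is a model with $p=d=1$, satisfying (A) and (C), in which sEM has fixed points $\theta_k\ne\theta^*$ at noise levels $\sigma_k\to0$, with $\theta_k\to\theta^*$.*

We do not settle the case $\rho_0=1/2$. The example in (b) splits the mass of a Cantor-type measure. See Aussedat (2025) for the Wasserstein geometry of such directions.

The two-Gaussian model of Mena et al. (2020) is $Y=\theta X+\xi$ with $X=\pm1$. At low noise, their convergence theorem has an analogue for every prior in every dimension.

**Theorem 3.** *Let $Y=\theta X+\sigma\xi$ with $\theta\in\mathbb R$, $\theta^*>0$ and $\mathbb E|X|^2=1$. If $\min\{\theta^0,\theta^*\}>\sigma\sqrt{2d}$, then population sEM satisfies*
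$$|\theta^t-\theta^*|\le\rho^t|\theta^0-\theta^*|,\qquad\rho=\frac{2d\sigma^2}{\min\{\theta^0,\theta^*\}^2}.$$

## 4 Counting Sinkhorn iterations

The results above count exact E-steps, however they are computed. Mena et al. (2020) run Sinkhorn's algorithm from zero potentials and leave warm starts for future work. We now show that this choice matters.

In this section $G_\theta=Z+D(\theta-\theta^*)$ on $\Theta=\mathbb R^p$, and $Z$ and $D$ are bounded functions of $X$. A *pass* at $(\theta,w)$, with $w\in L^\infty(P_0)$ defined up to constants, computes the responsibilities
$$\pi(dx|y)\propto\exp\Big(w(x)-\frac{|y-G_\theta(x)|^2}{2\sigma^2}\Big)P_0(dx),\qquad y\sim\nu_\sigma.$$
It yields a Sinkhorn update and an M-step:
$$w^+=w-\log\frac{d\pi_X}{dP_0},\qquad\theta^+=\arg\min_{\theta'}\mathbb E_\pi|Y-G_{\theta'}(X)|^2.$$
We compare two schemes.

- **Cold start:** set $w=0$, make $m-1$ Sinkhorn updates, and then make an M-step. This uses $m$ passes. The case $m=1$ is EM.
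- **Damped warm start:** after every pass, set $(\theta,w)\leftarrow(\theta^+,\kappa w^+)$. This damping is the one used in unbalanced OT (Chizat et al., 2018).

**Theorem 4.**

*(a) For every $m$ and $\sigma$, the Jacobian $R^{(m)}_\sigma$ of the cold-start scheme at $\theta^*$ is symmetric, and $\|R_\sigma^{(m)}\|_{\rm op}\ge\|R_\sigma^{\rm EM}\|_{\rm op}^m$.*

*(b) Assume (C). There is $c>0$ such that, for all $\sigma\in(0,1)$, the warm-start scheme with $\kappa=1-\sigma$ has a derivative of spectral radius at most $1-c\sigma$ at $(\theta^*,0)$.*

Near the optimum, $m$ cold-started passes are therefore never better than $m$ steps of EM. Sinkhorn passes can reuse the kernel matrix, but this saving does not grow as $\sigma\to0$.

With warm starts, the potential acts as the momentum in the method of Polyak (1964). When the noiseless Fisher information is finite, the asymptotic number of passes per digit drops from order $\sigma^{-2}$ to at most order $\sigma^{-1}$. Part (b) gives local convergence for each $\sigma$; we do not claim a common basin for this scheme.

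## 5 Application to registration and independent component analysis

**Rigid registration.** Let $X$ be uniform on a bounded Lipschitz domain $\Omega\subset\mathbb R^2$ with centroid zero, and let $G_\theta$ be a rigid motion. Then sEM is a fixed-temperature version of softassign point matching (Gold et al., 1998). Translations are gradient fields, so only the rotation field $x^\perp$ contributes to (4):
$$\rho_0=\frac{\min_f\int_\Omega|x^\perp-\nabla f|^2\,dx}{\int_\Omega|x|^2\,dx}.$$
The numerator is Saint-Venant's torsion constant of a beam with cross-section $\Omega$, and the denominator is its polar moment. The classical values (Timoshenko and Goodier, 1970) give the following rates. For EM, the limiting rate is $1$ for every shape.

| Shape | Limiting rate of sEM |
|---|---|
| Equilateral triangle | $3/5$ |
| Square | $0.843\ldots$ |
| Ellipse with semi-axes $a,b$ | $4a^2b^2/(a^2+b^2)^2$ |

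**Noisy independent component analysis.** Let $Y=AX+\sigma\xi$, with $A\in\mathbb R^{d\times d}$ unknown and $d\ge2$. This is the model in which freezing was first analyzed.

**Proposition 5.** *Let $A^*$ be orthogonal. Suppose that the coordinates of $X$ are i.i.d. and symmetric, with variance one and finite fourth and sixth moments $m_4,m_6$. Then, in every dimension,*
$$1-\rho_\sigma\ge\min\left\{\frac2{2+\sigma^2},\ \frac{(m_4-3)^2}{m_6+3m_4+9(m_4+1)\sigma^2+24\sigma^4+6\sigma^6}\right\}.$$
*For uniform sources, $\rho_0$ equals the value for the square in the table.*

For uniform sources the inequality gives $\rho_0\le38/45=0.844\ldots$, so it is nearly exact.

## Appendix A: Omitted proofs

We use three published results.

**(T)** For any law $\eta$ on $\mathbb R^d$, $W_2^2(\eta,N(m,\sigma^2I))\le2\sigma^2H(\eta|N(m,\sigma^2I))$ (Talagrand, 1996).

**(G)** If $\tau^2=\sigma^2+s^2$, then $\tau^2H(\eta*\gamma_s|N(m,\tau^2I))\le\sigma^2H(\eta|N(m,\sigma^2I))$. After rescaling, this is the exponential decay of entropy along the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014, Chapter 5).

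**(S)** Let a weakly continuous curve of laws $(\mu_s)_{s\in[0,1]}$ solve $\partial_s\mu_s+\operatorname{div}(w_s\mu_s)=0$, with $\iint|w_s|^2d\mu_s\,ds<\infty$. Then there is a random path $\omega$ with $\omega_s\sim\mu_s$ and $\omega_t=\omega_0+\int_0^tw_s(\omega_s)ds$ (Ambrosio et al., 2008, Theorem 8.2.1). In particular, $W_2(\mu_0,\mu_t)\le\int_0^t\|w_s\|_{L^2(\mu_s)}ds$.

### A.1 Proof of Proposition 1

Let $Q^G_\sigma$ be the law of $(X,G(X)+\sigma\xi)$, and put $\pi^*=Q^Z_\sigma$. The log-density of $\nu_\sigma$ is bounded above, and it is bounded below by $-C(1+|y|^2)$ by Jensen's inequality. It is therefore $\nu_\sigma$-integrable. For $\pi\in\Pi(P_0,\nu_\sigma)$ it follows that
$$\sigma^2H(\pi|Q_\sigma^G)=\tfrac12\|G\|^2-\mathbb E_\pi[G\cdot Y]+\sigma^2H(\pi|P_0\otimes\nu_\sigma)+\text{const}.$$
The left side has minimum zero when $G=Z$. Hence, as in Mena (2026),
$$\mathcal E_\sigma(G)=\sigma^2\min_{\pi\in\Pi(P_0,\nu_\sigma)}H(\pi|Q^G_\sigma).\tag{A1}$$

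Let $\pi$ be optimal and let $\tau>\sigma$. Adding independent $N(0,(\tau^2-\sigma^2)I)$ noise to $Y$ gives a coupling in $\Pi(P_0,\nu_\tau)$. Applying (G) conditionally on $X$ shows that $\mathcal E_\tau(G)\le\mathcal E_\sigma(G)$.

The lower bound follows from (T), applied conditionally on $X$, and the joint convexity of $W_2^2$.

For the upper bound, couple $Z'\sim\mu$ with $X$ so that $\|Z'-G(X)\|=W_2(\mu,\mu_G)$. Let $\pi$ be the law of $(X,Z'+\sigma\xi)$, with $\xi$ independent. Convexity of relative entropy gives $\sigma^2H(\pi|Q_\sigma^G)\le\frac12\|Z'-G(X)\|^2$. ∎

We record a consequence for later use. Define $\Psi_\sigma(v)=\frac12\|v\|^2-\mathcal E_\sigma(Z+v)$. By the definition of $\mathcal E_\sigma$ and (A1),
$$\begin{aligned}\Psi_\sigma(v)&=\Phi_\sigma(Z+v)-\Phi_\sigma(Z)-\langle Z,v\rangle\\&=\max_{\pi\in\Pi(P_0,\nu_\sigma)}\big\{\mathbb E_\pi[v\cdot(Y-Z)]-\sigma^2H(\pi|\pi^*)\big\}.\end{aligned}\tag{A2}$$
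Thus $\Psi_\sigma$ is convex and $0\le\Psi_\sigma(v)\le\frac12\|v\|^2$. By (1), $T_{\sigma,\nu}(G)$ is a subgradient of $\Phi_{\sigma,\nu}$ at $G$. In particular, $T_\sigma(Z+v)-Z$ is a subgradient of $\Psi_\sigma$ at $v$.

### A.2 Proof of Proposition 2

*Properties of $\Gamma_\sigma$.* Monotonicity and the formula for $\Gamma_0$ are immediate from (2). For $\sigma>0$, Lemma B1 shows that $\Gamma_\sigma$ is a bounded quadratic form.

By (2), $\Gamma_\sigma(v)$ is a supremum of continuous functions of $\sigma\in[0,\infty)$. By (B2), $\|v\|^2-\Gamma_\sigma(v)$ is a supremum of continuous functions of $\sigma\in(0,\infty)$. So $\Gamma_\sigma(v)$ is continuous on $(0,\infty)$. Continuity at zero follows from lower semicontinuity and $\Gamma_\sigma\le\Gamma_0$.

*Upper bound at fixed $\sigma>0$.* Take $s=v\cdot\xi$ and $r=r_c$ as in Lemma B1. For small $t$, the measure $(1+tr/\sigma)\pi^*$ belongs to $\Pi(P_0,\nu_\sigma)$. Inserting it in (A2) gives
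$$\Psi_\sigma(tv)\ge t^2\,\mathbb E[rs]-\tfrac{t^2}2\,\mathbb E[r^2]+O(t^3).$$
By (B2), $\limsup_{t\to0}t^{-2}\mathcal E_\sigma(Z+tv)\le\frac12\Gamma_\sigma(v)$.

*Lower bound at fixed $\sigma>0$.* Let $\psi\in\mathcal T$, $f=\psi*\gamma_\sigma$ and $V(z)=\operatorname{Var}\psi(z+\sigma\xi)$. Apply the inequality $H(\alpha|\beta)\ge\int u\,d\alpha-\log\int e^ud\beta$ in (A1), conditionally on $X$, with $u=-t\psi/\sigma^2$. Every admissible coupling has $\mathbb E_\pi\psi(Y)=\mathbb Ef(Z)$. Since $\psi$ is bounded, expanding the logarithm gives
$$\mathcal E_\sigma(Z+tv)\ge t\,\mathbb E[f(Z+tv)-f(Z)]-\frac{t^2}{2\sigma^2}\mathbb EV(Z+tv)+O(t^3).$$
By dominated convergence and (B1), the right side is $t^2\big(\langle v,\nabla f(Z)\rangle-\frac12N_\sigma(f)\big)+o(t^2)$. Optimizing over $f$ proves (3) for a constant sequence $\sigma_n=\sigma>0$.

*Varying noise.* If $\sigma>0$, Proposition 1 places $\mathcal E_{\sigma_n}$ between $\mathcal E_{\sigma+\tau}$ and $\mathcal E_{\sigma-\tau}$ for large $n$. Let $n\to\infty$ and then $\tau\to0$, using the continuity of $\Gamma$.

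If $\sigma=0$, we have $\mathcal E_\tau\le\mathcal E_{\sigma_n}\le\mathcal E_0$ for large $n$. The first inequality gives, without (B),
$$\liminf_n t_n^{-2}\mathcal E_{\sigma_n}(Z+t_nv)\ge\tfrac12\Gamma_0(v).\tag{A3}$$
Under (B), the second inequality and Lemma B2 give the matching upper bound. ∎

### A.3 Proof of Proposition 3

With $s=Dh\cdot\xi$, we have $\|\mathbb E[s|Y]\|^2=\sup_{\psi\in\mathcal T}\{2\mathbb E[s\psi(Y)]-\operatorname{Var}\psi(Y)\}$. By (B1), $\operatorname{Var}\psi(Y)=\sigma^2N_\sigma(f)+\operatorname{Var}f(Z)$. Replacing $f$ by $f/\sigma$ gives (5).

The suprema in (2) and (5) are positive exactly when $\langle Dh,\nabla f(Z)\rangle\ne0$ for some $f$. This proves the equivalences.

Suppose that $\mu$ has a density. The map $v\mapsto\mathbb E[v\cdot\xi|Y]$ is a linear contraction, so it suffices to treat $v=a\mathbf 1_E(X)$ with $a\in\mathbb R^d$. Let $p_E$ be the density of $\mathbb P(X\in E,Z\in\cdot)$. Since $\mathbb E[a\cdot\xi]=0$,
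$$\mathbb E\big|\mathbb E[v\cdot\xi|Y]\big|\le\mathbb E\big[\,|a\cdot\xi|\ \|p_E(\cdot-\sigma\xi)-p_E\|_{L^1}\big]\to0.$$
These conditional expectations are bounded in $L^4$, so they also tend to zero in $L^2$. ∎

### A.4 Proof of Theorem 1

We first note that
$$|\Phi_{\sigma,\nu}(G)-\Phi_{\sigma,\nu'}(G)|\le\|G\|\,W_2(\nu,\nu').\tag{A4}$$
Indeed, given $(X,Y)$, draw $Y'$ from $Y$ through an optimal coupling of $\nu$ and $\nu'$. This does not increase the mutual information, and it changes $\mathbb E[G\cdot Y]$ by at most the right side. This argument is due to Eckstein and Nutz (2022).

Suppose that (6) fails with $r=1/n$ and $C=n$, at some $(\theta_n,\sigma_n,\nu_n)$, for every $n$. Put
$$t_n=|\theta_n-\theta^*|+n\sqrt{\delta_n},\qquad h_n=\frac{\theta_n-\theta^*}{t_n},\qquad k_n=\frac{M_{\sigma_n,\nu_n}(\theta_n)-\theta^*}{t_n}.$$
Here $t_n>0$, because $\theta^*$ is a fixed point of population sEM. We have $t_n\to0$, $\delta_n/t_n^2\to0$, and
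$$|k_n-R_{\sigma_n}h_n|>\min\{\varepsilon,1\}.\tag{A5}$$
Along a subsequence, $h_n\to h$ and $\sigma_n\to\sigma\in[0,\bar\sigma]$. Then $v_n:=(G_{\theta_n}-Z)/t_n\to Dh$ in $\mathcal H$.

*The E-step.* Consider the convex functions
$$F_n(v)=t_n^{-2}\big[\Phi_{\sigma_n,\nu_n}(Z+t_nv)-\Phi_{\sigma_n}(Z)-t_n\langle Z,v\rangle\big].$$
The vector $g_n=(T_{\sigma_n,\nu_n}(G_{\theta_n})-Z)/t_n$ is a subgradient of $F_n$ at $v_n$. By (A2) and (A4), $F_n(v)-t_n^{-2}\Psi_{\sigma_n}(t_nv)\to0$ uniformly on bounded sets. The $F_n$ are thus uniformly bounded on bounded sets. Being convex, they are uniformly Lipschitz there. In particular, $(g_n)$ is bounded.

Let $J$ be the self-adjoint operator with $\langle v,Jv\rangle=\|v\|^2-\Gamma_\sigma(v)$. By Proposition 2, $F_n(v)\to\frac12\langle v,Jv\rangle$ for every $v$. For $u\in\mathcal H$ and $a>0$,
$$\langle g_n,u\rangle\le\frac{F_n(v_n+au)-F_n(v_n)}a\ \to\ \langle JDh,u\rangle+\frac a2\langle u,Ju\rangle.$$
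Let $a\to0$, and apply the result to $\pm u$. This shows that $g_n\to JDh$ weakly. Hence $D^*g_n\to D^*JDh=R_\sigma h$.

*The M-step.* Write $\theta_n'=\theta^*+t_nk_n$. By definition, $G_{\theta'_n}$ is a nearest point of the model to $Z+t_ng_n$. Comparison with $\theta^*$ gives $\|G_{\theta'_n}-Z\|\le2t_n\|g_n\|$. By (A), it follows that $\theta'_n\to\theta^*$ and that $(k_n)$ is bounded. Comparison with $\theta^*+t_nD^*g_n$ now gives
$$\|Dk_n-g_n\|\le\|DD^*g_n-g_n\|+o(1).$$
Since $DD^*$ is the orthogonal projection onto the range of $D$, Pythagoras' theorem yields $k_n-D^*g_n\to0$.

Thus $k_n\to R_\sigma h$. Also $R_{\sigma_n}h_n\to R_\sigma h$, by continuity of $\Gamma$. This contradicts (A5) and proves (6).

Under the additional assumptions, (6) and $\rho_\sigma\le\rho_{\bar\sigma}$ show that sEM maps the ball of radius $r$ into itself. Iterating (6) gives (7). ∎

### A.5 Proof of Proposition 4

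Write $v=Dh=\nabla f(Z)+w(Z)$ and $\lambda=\Lambda|h|\le1$. Let $\pi$ be optimal in (A2), and put $g=T_\sigma(Z+v)-Z$ and $\Delta^2=2\sigma^2H(\pi|\pi^*)$.

By (T), we can couple $(X,Y)\sim\pi$ and $(X,Y^*)\sim\pi^*$ so that $\|Y-Y^*\|\le\Delta$. Since $g=\mathbb E[Y-Y^*|X]$, we have $\|g\|\le\Delta$. From $0\le\Psi_\sigma(v)=\langle v,g\rangle-\Delta^2/2$ we then get $\Delta\le2|h|$.

The variables $Y$ and $Y^*$ have the same law, so $\mathbb Ef(Y)=\mathbb Ef(Y^*)$. Taylor's formula gives
$$|\langle\nabla f(Z),g\rangle|\le\lambda\big(\sigma\sqrt d\,\Delta+\Delta^2/2\big)\le2\lambda|h|\big(\sigma\sqrt d+|h|\big).$$

Apply (S) to the constant curve $\mu$ with velocity $w$, starting from $\omega_0=Z$. Since $\|\omega_s-Z\|\le s\|w\|$, we have $\|\omega_1-Z-w(Z)\|\le\lambda\|w\|/2$. Proposition 1 therefore gives
$$2\Psi_\sigma(v)\ge\|v\|^2-\big(\|\nabla f\|+\lambda\|w\|/2\big)^2\ge\|w\|^2-\lambda|h|^2.$$
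Combining these bounds,
$$\begin{aligned}\|g-w\|^2&\le\Delta^2-2\langle w,g\rangle+\|w\|^2\\&=\|w\|^2-2\Psi_\sigma(v)+2\langle\nabla f(Z),g\rangle\\&\le\lambda|h|\big(5|h|+4\sigma\sqrt d\big).\end{aligned}$$
Finally, $M_\sigma(\theta^*+h)-\theta^*-R_0h=D^*(g-w)$. ∎

### A.6 Proof of Theorem 2

*(a)* Suppose the claim fails. Follow A.4 with $\delta_n=0$, so that $|h_n|=1$ and $|k_n|>\rho$. If the limiting noise level is positive, that proof does not use (B). It gives $\lim|k_n|\le\rho_{\bar\sigma}$, a contradiction.

If $\sigma_n\to0$, it is still true that $(g_n)$ is bounded and that $k_n-D^*g_n\to0$. Pass to a subsequence with $k_n\to k$, so that $|k|\ge\rho$. Since $F_n\ge0$, the subgradient inequality and (A3) give, for every $h'$,
$$k\cdot(h'-h)\le\limsup_nF_n(Dh')\le\tfrac12\rho_0|h'|^2.$$
Taking $h'=2k/|k|$ yields $|k|\le2\rho_0$, again a contradiction.

*(b)* Put $b=\sqrt{\rho_0}$, $a=\sqrt{1-\rho_0}$ and $\ell_k=2^{-k^2}$. Let $U_k$ be uniform on $\{0,\dots,k-1\}$ and let $S$ be a fair sign, all independent. Define
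$$Z=\sum_{k\ge2}\ell_kU_k,\qquad X=(Z,S),\qquad G_\theta(X)=Z+\theta(a+bS),\qquad\theta^*=0.$$
Then $\mathsf P(a+bS)=a$. So (A) and (C) hold, and the limiting rate is $b^2$.

We claim that, for $u\in[1/2,1]$,
$$W_2\big(\operatorname{law}(Z+u\ell_kS),\mu\big)=(1-u+o(1))\,\ell_k.$$
The lower bound holds because the support of $\mu$ lies within $o(\ell_k)$ of $\ell_k\mathbb Z$. For the upper bound, replace $U_k$ in $Z$ by $U_k+S$ clipped to $[0,k-1]$. The clipped variable is uniform, and it differs from $U_k+S$, by one, with probability $1/k$.

Separating the translation $a\theta$ from the centered part, we obtain
$$2\ell_k^{-2}\,\mathcal E_0(G_{u\ell_k/b})\to\frac{a^2u^2}{b^2}+(1-u)^2.$$
The limit has a strict minimum at $u=b^2\in(1/2,1)$. For large $k$, the value of $\mathcal E_0$ at $u=b^2$ is thus smaller than its values at $u=1/2$ and $u=1$. By Proposition 1, the same is true of $\mathcal E_{\sigma_k}$ for some $\sigma_k<1/k$. The loss therefore has a local minimum $\theta_k\in(\ell_k/2b,\ell_k/b)$.

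Let $\pi$ be the optimal coupling at $\theta_k$. The function $\theta\mapsto\sigma_k^2H(\pi|Q_{\sigma_k}^{G_\theta})$, which the M-step minimizes, is a strictly convex quadratic. It majorizes $\mathcal E_{\sigma_k}(G_\theta)$, with equality at $\theta_k$. So it is minimized at $\theta_k$, which is therefore a fixed point. ∎

### A.7 Proof of Theorem 3

Put $s^2=d\sigma^2$ and $F(\theta)=\Psi_\sigma((\theta-\theta^*)X)$. The $W_2$ distance between two laws is at least the difference of their root second moments. For $\theta>0$, Proposition 1 therefore gives
$$0\le F(\theta)\le\sqrt{(\theta^2+s^2)(\theta^{*2}+s^2)}-\theta\theta^*-s^2\le\frac{s^2(\theta-\theta^*)^2}{2\theta\theta^*}.$$
The number $g=M_\sigma(\theta)-\theta^*$ is a subgradient of $F$ at $\theta$. Hence $g(\theta-\theta^*)\ge0$, and $g(\theta'-\theta)\le F(\theta')$ for all $\theta'$.

- If $\theta>\theta^*$, take $\theta'=2\theta-\theta^*$. This gives $|g|\le2s^2|\theta-\theta^*|/\theta^{*2}$.
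- If $0<\theta<\theta^*$, take $\theta'=\theta\theta^*/(2\theta^*-\theta)$. This gives $|g|\le2s^2|\theta-\theta^*|/\theta^2$.

The iterates thus move monotonically toward $\theta^*$, and the bound follows by induction. ∎

### A.8 Proof of Theorem 4

*Linearization.* Near $(\theta^*,0)$, the density of $\pi$ with respect to $P_0\otimes\nu_\sigma$ and its first two derivatives in $(\theta,w)$ are bounded by $e^{C(1+|y|)}$. A pass is therefore differentiable on $\mathbb R^p\times L^\infty(P_0)$.

Write $\theta=\theta^*+\sigma h$, and center $w$. Define operators into the centered functions of $L^2(\nu_\sigma)$ by
$$Uw=\mathbb E[w(X)|Y],\qquad Bh=\mathbb E[Dh\cdot\xi|Y],$$
and put $K=UU^*$. Since $w(X)$ and $Dh\cdot\xi$ are orthogonal, $K+BB^*\preceq I$.

Let $\zeta=Uw+Bh$. To first order, $d\pi/d\pi^*=1+w(X)+Dh\cdot\xi-\zeta(Y)$. Taking the $X$-marginal, and substituting in the normal equations of the M-step, gives the linearized pass
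$$w^+=U^*\zeta,\qquad h^+=h-B^*\zeta.\tag{A6}$$

*(a)* Starting from $w=0$, (A6) gives $R^{(m)}_\sigma=I-\sum_{j<m}B^*K^jB$. Fix a unit vector $h$, and let $\eta$ be the spectral measure of $K$ at $Bh$. It is supported on $[0,1]$. Since $I-K\succeq BB^*$,
$$\int\frac{\eta(dk)}{1-k}=\sup_\psi\big\{2\langle Bh,\psi\rangle-\langle\psi,(I-K)\psi\rangle\big\}\le1.$$
Complete $\eta(dk)/(1-k)$ to a probability measure $\eta'$ by adding an atom at $1$. Then $h^\top R_\sigma^{(m)}h=\int k^m\,\eta'(dk)$ for all $m\ge1$. Jensen's inequality gives $h^\top R_\sigma^{(m)}h\ge(h^\top R_\sigma^{\rm EM}h)^m$. Now maximize over $h$.

*(b)* By the density bound above, $U$ is Hilbert–Schmidt and $U^*$ maps $L^2$ boundedly into $L^\infty$. The derivative $(w,h)\mapsto(\kappa U^*\zeta,h-B^*\zeta)$ is thus compact on $L^2\times\mathbb R^p$, and its spectral radius on $L^\infty\times\mathbb R^p$ is no larger. It suffices to bound its eigenvalues.

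Let $\lambda$ be an eigenvalue with $|\lambda|>\sqrt\kappa$, so that
$$\lambda w=\kappa U^*\zeta,\qquad(1-\lambda)h=B^*\zeta.$$
By (C), $B$ is injective, and this forces $\zeta\ne0$. Normalize $\|\zeta\|=1$, and put $a=\|U^*\zeta\|^2$ and $b=|B^*\zeta|^2$. Both lie in $[0,1]$. Multiplying $\zeta=Uw+Bh$ by $\lambda(1-\lambda)$ and pairing with $\zeta$ gives
$$\lambda^2-(1+\kappa a-b)\lambda+\kappa a=0.$$
This equation has no negative roots, and its nonreal roots have modulus $\sqrt{\kappa a}$. So $\lambda$ is real and exceeds $\sqrt\kappa$, and we may take the eigenvector to be real.

It follows that $\zeta=(I-\kappa K/\lambda)^{-1}Bh$. In particular $h\ne0$, and
$$(1-\lambda)|h|^2=\langle Bh,(I-\kappa K/\lambda)^{-1}Bh\rangle>0.$$
Thus $\lambda<1$, and the right side is at least $\langle Bh,(I-\kappa K)^{-1}Bh\rangle$. By (B1), the latter quantity equals
$$\sup_{f\in\mathcal T}\Big\{2\langle Dh,\nabla f(Z)\rangle-N_\sigma(f)-\frac{1-\kappa}{\sigma^2}\operatorname{Var}f(Z)\Big\}.$$

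By (C), the map $f\mapsto D^*\nabla f(Z)$ from $\mathcal T$ to $\mathbb R^p$ is onto. Let $h\mapsto f_h$ be a linear right inverse. Choose $C$, independent of $\sigma$, with $N_1(f_h)+\operatorname{Var}f_h(Z)\le C|h|^2$. With $\kappa=1-\sigma$, the test function $\sigma f_h/C$ gives $1-\lambda\ge\sigma/C$. The spectral radius is therefore at most $\max\{\sqrt{1-\sigma},\,1-\sigma/C\}$. ∎

### A.9 Proof of Proposition 5

Rotate so that $A^*=I$. Write a direction as $(S+W)X$, with $S$ symmetric and $W$ antisymmetric. Its squared norm is $|S|^2+|W|^2$. Put $F(a,b)=ab^3-a^3b$ and
$$f_1(z)=\tfrac12z^\top Sz,\qquad f_2(z)=\sum_{i<j}W_{ij}F(z_i,z_j).$$
These are admissible test functions by Lemma B1. Direct computation gives
$$\langle(S+W)X,\nabla f_1\rangle=|S|^2,\qquad\langle(S+W)X,\nabla f_2\rangle=(m_4-3)|W|^2,$$
and $N_\sigma(f_1)=(1+\sigma^2/2)|S|^2$.

The form $N_\sigma$ is invariant under sign changes and permutations of the coordinates. Hence the functions $F(z_i,z_j)$ are orthogonal for this form, both to each other and to $f_1$. For $k=1,2,3,4$, the values of $\mathbb E|\nabla^kF|^2$ are
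$$2(m_6+3m_4),\qquad36(m_4+1),\qquad288,\qquad288.$$
So $N_\sigma(f_2)/|W|^2$ is the second denominator in the statement. Optimizing over linear combinations of $f_1$ and $f_2$ proves the bound.

For uniform sources, $SX$ is a gradient. The Helmholtz decomposition of a rotation on the square extends to the cube, with no dependence on the other coordinates. By sign symmetry, the divergence-free parts for different coordinate planes are orthogonal. Hence $R_0$ vanishes on symmetric matrices and multiplies antisymmetric matrices by the ratio for the square. ∎

## Appendix B: Technical results

Fix $\sigma>0$, let $\phi_\sigma$ be the density of $\gamma_\sigma$, and work in $L^2(\pi^*)$. Let $\mathcal A$ be the closure of the sums $a(X)+b(Y)$ of square-integrable functions.

Let $\mathcal C$ be the span of the products $a(x)b(y)$ in which $a$ and $b$ are bounded, $\int a\,dP_0=\int b\,dy=0$, $a$ vanishes where $|Z|$ is large, and $b$ has bounded support. For $c\in\mathcal C$, put $r_c(x,y)=c(x,y)/\phi_\sigma(y-Z(x))$. This function is bounded, and $\mathbb E[r_c|X]=\mathbb E[r_c|Y]=0$.

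**Lemma B1.** *Let $v\in\mathcal H$ and $s=v(X)\cdot\xi$. For $\psi\in\mathcal T$ and $f=\psi*\gamma_\sigma$,*
$$\mathbb E[\psi(Y)|X]=f(Z),\quad\mathbb E[s\psi(Y)]=\sigma\langle v,\nabla f(Z)\rangle,\quad\mathbb E\operatorname{Var}(\psi(Y)|X)=\sigma^2N_\sigma(f).\tag{B1}$$
*The number $\Gamma_\sigma(v)$ is the squared norm of the projection of $s$ onto $\mathcal A$. The supremum in (2) is unchanged if we also allow $f=\psi*\gamma_\sigma$ for polynomials $\psi\in L^2(\nu_\sigma)$. Finally,*
$$\|v\|^2-\Gamma_\sigma(v)=\sup_{c\in\mathcal C}\big\{2\mathbb E[r_cs]-\mathbb E[r_c^2]\big\},\tag{B2}$$
*and for each $c$ the expression in braces is continuous in $\sigma>0$.*

*Proof.* The first identity in (B1) is the definition of $f$. The second is Gaussian integration by parts. The third is Parseval's identity for the Hermite expansion of $\xi\mapsto\psi(z+\sigma\xi)$. All three also hold for polynomials in $L^2(\nu_\sigma)$.

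The variable $s$ is orthogonal to all functions of $X$, and $\mathcal T$ is dense in $L^2(\nu_\sigma)$. Its projection onto $\mathcal A$ is therefore its projection onto the closure of $\{\psi(Y)-f(Z):\psi\in\mathcal T\}$. The squared norm of this projection is
$$\sup_\psi\big\{2\sigma\langle v,\nabla f(Z)\rangle-\sigma^2N_\sigma(f)\big\}.$$
Since $\psi\mapsto\sigma f$ is a bijection of $\mathcal T$, this equals $\Gamma_\sigma(v)$. Polynomials also give elements of $\mathcal A$, so they cannot increase the supremum.

For (B2), note that $\mathbb E s^2=\|v\|^2$. It suffices to show that the $r_c$ are dense in $\mathcal A^\perp$. Let $u\in L^2(\pi^*)$ be orthogonal to all of them. On each rectangle $\{|Z|\le R\}\times\{|y|\le R\}$, the function $u$ lies in $L^2(P_0\otimes dy)$ and is orthogonal to all products of centered functions. It is therefore of the form $a(x)+b(y)$ there.

These decompositions are unique up to a constant, so they patch together to give $u=a(x)+b(y)$ almost everywhere, with $a$ and $b$ measurable. Let $a_M$ and $b_M$ be their clippings to $[-M,M]$. Clipping is odd and $1$-Lipschitz, so $|a_M+b_M|\le|u|$. By dominated convergence, $u\in\mathcal A$, as required.

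Finally, the expression in braces equals
$$\iint\Big[\frac2\sigma\,c\ v\cdot(y-Z)-\frac{c^2}{\phi_\sigma(y-Z)}\Big]dP_0\,dy,$$
which is continuous in $\sigma$. ∎

**Lemma B2.** *Under (B), every $v\in\mathcal H$ satisfies $W_2(\operatorname{law}(Z+tv),\mu)\le t\|\mathsf Pv\|+o(t)$ as $t\downarrow0$.*

*Proof.* Write $v=\mathsf Pv+w(Z)+u$, where $u=v-\mathbb E[v|Z]$. Then $\operatorname{div}(w\mu)=0$.

We first show that
$$W_2(\operatorname{law}(Z+tu),\mu)=o(t).\tag{B3}$$
If $G_{\theta^*}$ is injective, then $u=0$ and there is nothing to prove.

Otherwise $\mu$ has a density. Choose $u'$ taking finitely many values $c_i$, with $\|u-u'\|\le\varepsilon$. Let $p_i$ be the density of $\mathbb P(u'=c_i,Z\in\cdot)$. The law of $Z+su'$ has density $p^s=\sum_ip_i(\cdot-sc_i)$, and it solves the continuity equation with flux $j^s=\sum_ic_ip_i(\cdot-sc_i)$.

The function $(a_i)\mapsto|\sum c_ia_i|^2/\sum a_i$, set to zero at the origin, is Lipschitz on the nonnegative orthant. Continuity of translations in $L^1$ therefore gives, as $s\to0$,
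$$\int\frac{|j^s|^2}{p^s}\to\int\frac{|j^0|^2}{p^0}=\|\mathbb E[u'|Z]\|^2\le\varepsilon^2.$$
By (S) and the triangle inequality, $W_2(\operatorname{law}(Z+tu),\mu)\le2\varepsilon t+o(t)$. This proves (B3).

By (B3), we can couple $Z_t\sim\mu$ with $X$ so that $\|Z_t-Z-tu\|=o(t)$. Apply (S) to the constant curve $\mu$ with velocity $w$, and start the resulting path at $\omega_0=Z_t$. Then $\omega_s\sim\mu$ and $\|\omega_s-Z\|=O(t)$, uniformly over $s\le t$. For any Lipschitz field $w'$,
$$\|w(\omega_s)-w(Z)\|\le2\|w-w'\|_{L^2(\mu)}+\operatorname{Lip}(w')\,O(t).$$
Lipschitz fields are dense in $L^2(\mu)$, so the left side tends to zero uniformly over $s\le t$. Consequently,
$$\|\omega_t-Z-tu-tw(Z)\|\le o(t)+\int_0^t\|w(\omega_s)-w(Z)\|\,ds=o(t).$$
Thus $\|Z+tv-\omega_t\|\le t\|\mathsf Pv\|+o(t)$, and $\omega_t$ has law $\mu$. ∎
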